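\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cLD}{\mathbf{cLD}}

\title{Truthful, Fair, and Efficient Mechanisms with Limited Subsidy\\
Are Nearly Egalitarian for Matroidal Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For indivisible items and matroidal valuations, the subsidized egalitarian mechanism of Goko et al.\ is truthful, envy-free, and utilitarian optimal, and it pays each agent at most $1$. It always selects a Lorenz dominating allocation. We ask which other allocations a designer could select, possibly with a larger budget, and find that she has almost no choice. Let a deterministic mechanism for $n$ agents have these three properties on the full matroidal domain, with subsidies of at most $s\ge1$. Then, at every profile, each agent's value for her items is within $C_ns$ of her Lorenz dominating value. The constant $C_n=n^{O(n^3)}$ does not depend on the number $m$ of items, and the linear dependence on $s$ is optimal. We assume no neutrality, non-bossiness, or welfarism, and the three properties need only hold up to an additive error $s$. The result thus also covers truthful and Pareto optimal mechanisms without money that are envy-free up to $s$ items. It fails on the binary additive domain. As an application, a mechanism with the three properties that allocates every item needs a subsidy of $\Omega(m/n)$, which is tight for two agents.
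\end{abstract}

\section{Introduction}
Imagine a hospital that distributes extra shifts among its nurses. Each nurse is glad to take more shifts, subject to private constraints such as one shift per weekend. The hospital wants to fill as many shifts as possible, to avoid envy, and to be told the constraints honestly. It can pay small bonuses for these purposes. How much freedom does it have in deciding who works how much?

Constraints of this kind are modeled by \emph{matroidal} valuations. For these, Goko et al.~\cite{Goko} designed the \emph{subsidized egalitarian} (SE) mechanism, which is truthful, envy-free, and utilitarian optimal, and which pays each agent $0$ or $1$. It selects a \emph{Lorenz dominating} allocation, in which the agents' values are as equal as the constraints allow.

The hospital, however, did not ask for equality. Envy-freeness compares two bundles from the viewpoint of one agent, whereas Lorenz dominance compares the values of different agents. An allocation can be envy-free and utilitarian optimal while being very far from Lorenz dominating. One would therefore expect SE to be one of many solutions, particularly when money is available to repair incentives. In this paper, we show that all solutions with limited subsidy give the agents nearly the same values as SE.

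\subsection{Our contributions}
We consider deterministic allocation rules defined on all matroidal profiles. Call such a rule \emph{$s$-admissible} if, counting items only, no agent gains more than $s$ by lying, no agent envies another by more than $s$, and the welfare is within $s$ of the optimum. The allocations of a truthful, envy-free, and utilitarian optimal mechanism with subsidies in $[0,s]$ form an $s$-admissible rule.

Our main result (Theorem~\ref{thm:main}) is that, for $s\ge1$, an $s$-admissible rule gives every agent her Lorenz dominating value up to $C_ns$, at every profile. The constant is large, namely $n^{O(n^3)}$, so the theorem concerns a fixed group of agents sharing many items. Apart from this constant, it is a characterization: a rule that assigns no redundant items and stays within $d\ge1$ of the Lorenz dominating values is $3nd$-admissible (Proposition~\ref{prop:converse}). A deviation proportional to $s$ does occur (Proposition~\ref{prop:tight}).

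In Section~\ref{sec:complete}, we turn to mechanisms that must allocate every item. Goko et al.\ proved that a truthful and envy-free mechanism of this kind needs a subsidy of $\Omega(m)$ if it returns Lorenz dominating allocations, already for two binary additive agents. This leaves open the possibility of using other optimal allocations. We rule it out on the matroidal domain: a complete $s$-admissible rule requires $s=\Omega(m/n)$, with an absolute constant. The bound is tight for admissible rules and, when $n=2$, for exactly truthful and envy-free mechanisms with subsidies.

In Section~\ref{sec:binary}, we show that the main theorem is false if only binary additive valuations can be reported. Thus the possibility of matroidal reports determines what a mechanism does even at additive profiles.

\subsection{Related work}
Halpern and Shah~\cite{HS} initiated the study of how much subsidy eliminates envy. One unit per agent suffices for additive valuations with item values at most $1$~\cite{Brustle} and for dichotomous marginals~\cite{BKNS}; see \cite{DS,LMS} for recent bounds. These works do not consider incentives.

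Without money, Lorenz dominating allocations can be selected truthfully for binary additive~\cite{HPPS} and matroidal~\cite{BEF} valuations. They coincide with the leximin and the maximum Nash welfare (MNW) allocations~\cite{BEF,BCIZ}. Barman and Verma~\cite{BV} characterized truthfulness on the matroidal domain through an agent's response to restrictions of her own valuation. Their characterization does not determine the agents' values.

The closest work is that of Brandl, Suksompong, and Teh~\cite{BST}. For binary additive valuations, they showed that a rule maximizes the Nash welfare if it is truthful, envy-free up to one good, neutral, minimally complete, and invariant when an agent withdraws her approval of a good that she did not receive. The last axiom is a form of non-bossiness. Their conclusion is exact, and ours holds up to an additive term on a larger domain. In return, we need neither neutrality nor the invariance axiom, and we allow money and errors in all the remaining axioms. Celine, Suksompong, and Teh~\cite{CST} characterized MNW by envy-freeness up to $k$ goods, for additive valuations and among welfarist rules only.

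For divisible resources, Sprumont~\cite{Sprumont} and Bochet, \.{I}lk\i l\i\c{c}, and Moulin~\cite{BIM} characterized egalitarian rules by truthfulness, efficiency, and a fairness axiom. There, an agent reports a preference over a single quantity, whereas here she reports an entire matroid.

Our proof uses the chain of sets underlying lexicographically optimal bases~\cite{Fujishige,FM}. The device of restricting a report to the bundle received comes from \cite{BEF,BV}. Enlarging an agent's report until she becomes envious also appears in \cite{BST}, where it relies on neutrality.

\section{Model}
Let $N=\{1,\dots,n\}$ be a set of $n\ge2$ agents, and let $M$ be a set of $m$ items.

\subsubsection*{Valuation functions}
A valuation $v$ is \emph{matroidal} if it is the rank function of a matroid on $M$. All valuations in this paper are matroidal; see \cite{Schrijver} for the matroid facts that we use. A set $I$ is \emph{independent} if $v(I)=|I|$, and $v(M)$ is the \emph{rank} of $v$. The valuation is \emph{binary additive} if $v(Y)=|Y\cap B|$ for some set $B$, in which case the agent \emph{wants} $B$. For an integer $\lambda\ge0$, the \emph{truncation} $v^\lambda=\min\{v,\lambda\}$ is again matroidal.

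An item is a \emph{coloop} if its marginal value is always $1$. If $X$ is a set of coloops and $I$ is independent, then $I\cup X$ is independent, and hence
\begin{equation}\label{eq:coloop}
|X\setminus I|\le v(M)-|I|,\qquad |I\setminus X|\le v(M)-|X|.
\end{equation}
A \emph{profile} is a tuple $P=(v_1,\dots,v_n)$. We write $\rho_i=v_i(M)$, and $P_{-i}$ for the profile without agent $i$. Inequalities between valuations or profiles are pointwise.

\subsubsection*{Allocations}
An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint subsets of $M$. It is \emph{complete} if they cover $M$, \emph{clean} if each $A_i$ is independent for $v_i$, and \emph{utilitarian optimal} if it maximizes $\sum_iv_i(A_i)$. It is \emph{Lorenz dominating} if, simultaneously for all $k$, it maximizes the sum of the $k$ smallest values $v_i(A_i)$. The set $\cLD[P]$ of clean Lorenz dominating allocations is nonempty~\cite{BEF}.

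For an integer $\lambda\ge0$, put
\[
W_\lambda(P)=\max_A\sum_iv_i^\lambda(A_i),\qquad
h^P_\lambda(Y)=|M\setminus Y|+\sum_iv_i^\lambda(Y).
\]
The matroid union theorem states that $W_\lambda(P)=\min_Yh_\lambda^P(Y)$. Since $h_\lambda^P$ is submodular, it has a unique largest minimizer, denoted by $Y_\lambda(P)$. By the usual description of majorization through truncated sums, a clean allocation $E$ lies in $\cLD[P]$ if and only if $\sum_i\min\{|E_i|,\lambda\}=W_\lambda(P)$ for every $\lambda$.

\subsubsection*{Mechanisms}
A \emph{rule} maps every matroidal profile $P$ deterministically to an allocation $A(P)$, which need not be clean. We write $a_i(P)=v_i(A_i(P))$. A \emph{mechanism} also specifies subsidies $p_i\ge0$, and agent $i$ has utility $v_i(A_i)+p_i$. It is \emph{truthful} if no agent can increase her utility by changing her report, and \emph{envy-free} if always $v_i(A_i)+p_i\ge v_i(A_j)+p_j$.

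\begin{theorem}[Goko et al.~\cite{Goko}]\label{thm:SE}
Choose any $E\in\cLD[P]$ for each profile $P$. There are subsidies in $\{0,1\}$ with which this choice is a truthful, envy-free, and utilitarian optimal mechanism, the SE mechanism.
\end{theorem}

\begin{definition}
Let $s\ge1$ be an integer. A rule is \emph{$s$-admissible} if, for all profiles $P$, agents $i,j$, and valuations $v_i'$,
\begin{itemize}
\item[(T)] $a_i(P)\ge v_i\bigl(A_i(v_i',P_{-i})\bigr)-s$,
\item[(E)] $a_i(P)\ge v_i(A_j(P))-s$,
\item[(O)] $\sum_ia_i(P)\ge\max_A\sum_iv_i(A_i)-s$.
\end{itemize}
\end{definition}

\section{Matroidal valuations}
Our main theorem says that admissibility nearly determines the agents' values.

\begin{theorem}\label{thm:main}
There is a constant $C_n=n^{O(n^3)}$, depending only on $n$, such that every $s$-admissible rule satisfies
\[
\bigl|a_i(P)-|E_i|\bigr|\le C_ns
\qquad\text{for all profiles $P$, all $E\in\cLD[P]$, and all $i\in N$.}
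\]
\end{theorem}

\begin{corollary}\label{cor:main}
On the matroidal domain, this bound holds for
\begin{itemize}
\item[(a)] every truthful, envy-free, and utilitarian optimal mechanism with subsidies in $[0,s]$;
\item[(b)] every truthful and Pareto optimal mechanism without money in which any envy can be removed by deleting at most $s$ items from the envied bundle.
\end{itemize}
\end{corollary}
\begin{proof}
Both kinds of mechanisms give $s$-admissible rules. For (b), we use that Pareto optimal allocations are utilitarian optimal for matroidal valuations~\cite{BCIZ}.
\end{proof}

The following example shows how the three requirements interact when they hold exactly.

\begin{example}\label{ex:two}
Let $M$ consist of three sets $X,B,H$ of size $q$. Agent $1$ wants $X\cup H$ and agent $2$ wants $B\cup H$. Lorenz dominance splits $H$ evenly. Suppose that a rule gives all of $H$ to agent $1$, which is also envy-free and optimal. Now let agent $2$ report
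\[
v(Y)=|Y\cap H|+\min\{q,|Y\cap(X\cup B)|\}.
\]
Optimality still assigns $B$ to agent $2$ and $X$ to agent $1$. Agent $2$ gets nothing from $H$, since otherwise her additive type would gain by reporting $v$. Under $v$, she therefore values her own bundle at $q$ and the other bundle at $2q$, contradicting envy-freeness.
\end{example}

With more agents, there are two difficulties. First, a change in one report may rearrange the bundles of all the other agents. We can thus safely change only the report of an agent who currently gets too much or too little. Second, every change costs an error $s$, so the number of changes must not depend on $m$.

Sections~\ref{sec:structure} and~\ref{sec:changes} provide facts about $\cLD$ that involve no rule. Section~\ref{sec:induction} sets up an induction, and Section~\ref{sec:progress} proves its main step. The parameters $\lambda,\mu,\gamma,\delta,t,T$ below are nonnegative integers.

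\subsection{Structure of clean Lorenz dominating allocations}\label{sec:structure}
We begin with complementary slackness.

\begin{lemma}\label{lem:slack}
Let $E\in\cLD[P]$. A set $Y$ minimizes $h_\lambda^P$ if and only if
\begin{itemize}
\item[(a)] $E_i\subseteq Y$ whenever $|E_i|>\lambda$,
\item[(b)] $|E_i\cap Y|=v_i^\lambda(Y)$ whenever $|E_i|\le\lambda$, and
\item[(c)] $M\setminus Y\subseteq\bigcup_iE_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Take any $I_i\subseteq E_i$ of size $\min\{|E_i|,\lambda\}$. Then $W_\lambda(P)=\sum_i|I_i|\le h_\lambda^P(Y)$, with equality exactly when the $I_i$ cover $M\setminus Y$ and $|I_i\cap Y|=v_i^\lambda(Y)$ for all $i$. Conditions (a)--(c) imply equality. Conversely, equality gives (b) and (c). It also gives (a), because any given item of $E_i$ can be left out of $I_i$ when $|E_i|>\lambda$.
\end{proof}

We record two consequences:
\begin{gather}
|E_i|>\lambda\ \Longrightarrow\ v_i(Y_\lambda(P))\ge\lambda\ \Longrightarrow\ |E_i|\ge\lambda,\label{eq:level}\\
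W_\lambda(P)-W_\lambda(P_{-i})\le\min\{|E_i|,\lambda\},\quad\text{with equality if }|E_i|>\lambda.\label{eq:marginal}
\end{gather}
For \eqref{eq:marginal}, bound $W_\lambda(P_{-i})$ from below using $E$ and from above using $Y_\lambda(P)$.

\begin{lemma}\label{lem:lip}
Suppose that $v_i\le v_i'\le v_i+t_i$ for all $i$, where $\sum_it_i\le t$. If $E\in\cLD[P]$ and $E'\in\cLD[P']$, then $\bigl||E_i|-|E_i'|\bigr|\le t+1$ for all $i$.
\end{lemma}
\begin{proof}
Passing from $P$ to $P'$ increases each term on the left of \eqref{eq:marginal} by an amount in $[0,t]$. If $E_i\ne\emptyset$, taking $\lambda=|E_i|-1$ gives $|E_i'|\ge|E_i|-1-t$. The other direction is symmetric.
\end{proof}

\begin{lemma}\label{lem:compare}
If $h_\lambda^P-h_\mu^{P'}$ is nondecreasing on the supersets of $Y_\mu(P')$, then $Y_\lambda(P)\subseteq Y_\mu(P')$. In particular, $Y_\lambda(P)$ shrinks as $\lambda$ grows, and it expands when a valuation is truncated.
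\end{lemma}
\begin{proof}
Write $h,h'$ for the two functions and $Y,Y'$ for their largest minimizers. Then
\[
h'(Y\cup Y')-h'(Y')\le h(Y\cup Y')-h(Y')\le h(Y)-h(Y\cap Y')\le0.
\]
Hence $Y\cup Y'$ minimizes $h'$.
\end{proof}

Our induction counts the agents whose demands are met with room to spare.

\begin{definition}
Agent $i$ is \emph{$\gamma$-secure} in $P$ if $v_i(Y_{\rho_i+\gamma}(P))=\rho_i$. A set of agents is $\gamma$-secure if all its members are.
\end{definition}

A $\gamma$-secure agent has $v_i(Y_\lambda(P))=\rho_i$ for all $\lambda\le\rho_i+\gamma$. By Lemma~\ref{lem:slack}(b), she has $|E_i|=\rho_i$ for every $E\in\cLD[P]$. To verify security, it suffices to find any minimizer of $h^P_{\rho_i+\gamma}$ that she values at $\rho_i$.

\begin{lemma}\label{lem:sandwich}
Suppose that $P'\le P$ and that $E\in\cLD[P]$ is clean for $P'$. Then $E\in\cLD[P']$, and every agent who is $\gamma$-secure in $P$ is $\gamma$-secure in $P'$.
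\end{lemma}
\begin{proof}
The allocation $E$ shows that $W_\lambda(P')=W_\lambda(P)$ for all $\lambda$. Since $h^{P'}_\lambda\le h^P_\lambda$ term by term, $Y_\lambda(P)$ minimizes $h_\lambda^{P'}$, and no term has decreased at this set.
\end{proof}

\begin{lemma}\label{lem:short}
Let $E\in\cLD[P]$, and let $A$ be an allocation with $v_k(A_k)\ge|E_k|+d$, where $d\ge1$. Then there is an agent $j$ with $v_j(A_j)\le|E_j|-d/n$ such that, if $j$ is $\gamma$-secure, then $|E_k|\ge\rho_j+\gamma$.
\end{lemma}
\begin{proof}
Let $\lambda=|E_k|+1$, $Y=Y_\lambda(P)$, and $O=\{i:v_i^\lambda(Y)<v_i^\lambda(M)\}$. By Lemma~\ref{lem:slack}, we have $k\in O$, $E_i\subseteq Y$ for $i\notin O$, and $|E_i\cap Y|=v_i(Y)$ for $i\in O$. Therefore
\[
\sum_{i\in O}|E_i|=|M\setminus Y|+\sum_{i\in O}v_i(Y)\ge\sum_{i\in O}v_i(A_i),
\]
so some $j\in O$ falls short by at least $d/n$. If $j$ is $\gamma$-secure, then $j\in O$ implies $\lambda>\rho_j+\gamma$.
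\end{proof}

\subsection{Three ways to change a report}\label{sec:changes}
The first change is for agents who get too little. The valuation $v$ \emph{with $t$ wildcards on $X$} is
\[
v[X,t](Y)=\min\bigl\{v(M),\ v(Y)+t,\ v(Y\setminus X)+|Y\cap X|\bigr\}.
\]
It is the union of $v$ with a uniform matroid on $X$, truncated to the rank of $v$. A set is independent if it has size at most $v(M)$ and consists of a $v$-independent set and at most $t$ items of $X$. Thus $v\le v[X,t]\le v+t$, and successive additions of wildcards commute.

\begin{lemma}\label{lem:wild}
Let $X$ be a set of coloops of $v_k$. Let $P'$ arise from $P$ by replacing $v_j$ with $v_j[X,t]$, where $j\ne k$.
\begin{itemize}
\item[(a)] Let $Y=Y_\lambda(P)$ satisfy $v_k(Y)<\lambda$. Then $W_\lambda(P')=W_\lambda(P)$, the set $Y\setminus X$ minimizes $h_\lambda^{P'}$, and $v_i^\lambda(Y\setminus X)=v_i^\lambda(Y)$ for all $i\ne k$.
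\item[(b)] Let $\rho_k-|X|\le T$, $t<T$, and $\gamma\ge2T$. If $i\ne k$ is $\gamma$-secure in $P$, then she is $(\gamma-2T)$-secure in $P'$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Removing $X$ from $Y$ increases $|M\setminus Y|$ and decreases $v_k^\lambda(Y)$ by the same amount. Since $Y$ is a minimizer, no other term decreases. So $Y\setminus X$ minimizes $h_\lambda^P$. Moreover, $h_\lambda^{P'}\ge h_\lambda^P$, with equality at $Y\setminus X$.

(b) Let $\lambda=\rho_i+\gamma$ and $\mu=\lambda-2T$. If $v_k(Y_\lambda(P))<\lambda$, apply (a). Otherwise, take $E'\in\cLD[P']$. By \eqref{eq:level} and Lemma~\ref{lem:lip}, $|E'_k|\ge\lambda-T>\mu$. Hence $Y_\mu(P')$ contains $E_k'$, and by \eqref{eq:coloop} it contains at least $\mu$ items of $X$. On its supersets, $v_j[X,t]^\mu=\min\{\mu,\rho_j,v_j+t\}$, so $v_j^\mu-v_j[X,t]^\mu$ is nondecreasing there. Lemma~\ref{lem:compare} gives $Y_\mu(P)\subseteq Y_\mu(P')$.
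\end{proof}

The other two changes are for agents who get too much. Let $X'$ be a set of coloops of $w$, and let $|X'|\le\rho\le w(M)$. The \emph{cut} of $w$ to rank $\rho$ that keeps $X'$ is
\[
w\langle X',\rho\rangle(Y)=|Y\cap X'|+\min\{\rho-|X'|,\ w(Y\setminus X')\}.
\]
Its independent sets are the $w$-independent sets with at most $\rho-|X'|$ items outside $X'$.

\begin{lemma}\label{lem:cut}
Suppose that some valuations are replaced by cuts, each lowering the rank by at most $T\le\gamma$. Then every other agent who was $\gamma$-secure remains $(\gamma-T)$-secure.
\end{lemma}
\begin{proof}
Such a cut $w'$ satisfies $w'\ge w-T$, and its marginal values are at most those of $w$. Hence, whenever adding an item increases $(w')^\mu$, it increases $w^{\mu+T}$. Apply Lemma~\ref{lem:compare} with $\lambda=\mu+T$.
\end{proof}

Wildcards and cuts both need coloops, and the third change creates them. We cannot simply restrict an agent's valuation to her bundle, because other agents may depend on her ability to exchange items. The next lemma preserves the exchanges that matter.

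\begin{lemma}\label{lem:rigid}
Let $E\in\cLD[P]$, let $A$ be an allocation, and let $G\subseteq A_k$ be $v_k$-independent with $|G|\ge|E_k|$. Suppose that $\sum_{i\ne k}\max\{0,|E_i|-v_i(A_i)\}\le\Delta$. Then there is a valuation $w$ of rank $\rho_k$ such that
\begin{itemize}
\item[(a)] $G$ is $w$-independent, and $w$ has at least $|E_k|-(2n+2)\Delta$ coloops;
\item[(b)] $\cLD[w,P_{-k}]$ contains an allocation with the same bundle sizes as $E$;
\item[(c)] every $i\ne k$ who is $\gamma$-secure in $P$ is $\gamma$-secure in $(w,P_{-k})$.
\end{itemize}
\end{lemma}
\begin{proof}
The conditions of Lemma~\ref{lem:slack} do not change while $\lambda$ ranges over an interval that avoids the numbers $|E_i|$. So there are at most $2n+1$ distinct sets $Y_\lambda(P)$. Their complements, together with $\emptyset$ and $M$, form a chain $\emptyset=M_0\subsetneq\dots\subsetneq M_q=M$ with $q\le2n+2$.

Let $\omega$ be the rank function of the laminar matroid in which $I$ is independent if $|I\setminus M_l|\le v_k(M\setminus M_l)$ for all $l$. Then $\omega\ge v_k$, with equality on $M$ and on every $Y_\lambda(P)$. So in $P^\omega=(\omega,P_{-k})$, every $W_\lambda$ is unchanged and $Y_\lambda(P)$ is still a minimizer. Thus security is preserved, and every clean allocation of $P^\omega$ with the bundle sizes of $E$ lies in $\cLD[P^\omega]$. Among these allocations, choose $E'$ maximizing $|E_k'\cap G|$, and put $I=E_k'$. We claim that $|I\setminus G|\le q\Delta$.

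Let $\mathcal D$ be the dual of the union of the matroids $v_i^{|E_i|}$, $i\ne k$. A set is independent in $\mathcal D$ exactly when its complement can give every $i\ne k$ the value $|E_i|$. Hence $I$ is independent in $\mathcal D$. The allocation $A$ shows that every $G'\subseteq G$ has $\mathcal D$-rank at least $|G'|-\Delta$. Applying Lemma~\ref{lem:slack} to $E'$ gives two further facts.
\begin{itemize}
\item[(i)] \emph{For $l<q$, the set $I\cap M_l$ spans $M_l$ in $\mathcal D$.} Indeed, $E'$ covers $M_l$, and each $i\ne k$ needs at least $|E_i'\cap M_l|$ items of $M_l$ to reach the value $|E_i|$.
\item[(ii)] \emph{For all $l$, we have $|I\cap M_l|\le|G\cap M_l|$.} Indeed, either $I\cap M_l=\emptyset$, or $|I\setminus M_l|=\omega(M\setminus M_l)\ge|G\setminus M_l|$; and $|I|\le|G|$.
\end{itemize}

Fix a layer $B=M_l\setminus M_{l-1}$, and suppose that $R=(I\cap B)\setminus G$ is nonempty. Take any $g\in(G\cap B)\setminus I$. For every $x\in R$, the set $I-x+g$ is $\omega$-independent, so by the choice of $E'$ it is dependent in $\mathcal D$. Thus $I+g$ contains a unique $\mathcal D$-circuit, and this circuit avoids $R$. It lies in $M_l$, by (i) or because $l=q$. Together with (i) for $l-1$, this shows that $(I\cap M_l)\setminus R$ spans $G\cap M_l$. Hence $|G\cap M_l|-\Delta\le|I\cap M_l|-|R|$, and (ii) gives $|R|\le\Delta$. Summing over the layers proves the claim.

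Finally, let $X=I\cap G$, and call a set $w$-independent if its union with $X$ is $\omega$-independent. This defines a matroid of rank $\rho_k$ in which $X$ consists of coloops and both $I$ and $G$ are independent. Since $w\le\omega$, Lemma~\ref{lem:sandwich} gives (b) and (c).
\end{proof}

\subsection{Induction on the number of secure agents}\label{sec:induction}
Fix an $s$-admissible rule, and define
\[
L=16n^2,\qquad D=L^{2n+1},\qquad \beta_\sigma=\bigl(8D^{4n+2}\bigr)^{n-\sigma}s\quad(0\le\sigma\le n).
\]

\begin{proposition}\label{prop:ind}
If $\sigma$ agents are $\beta_\sigma$-secure in $P$, then $a_i(P)\ge|E_i|-\beta_\sigma$ for all $i\in N$ and all $E\in\cLD[P]$.
\end{proposition}

Since $\sum_ia_i(P)\le\sum_i|E_i|$, the case $\sigma=0$ gives Theorem~\ref{thm:main} with $C_n=(n-1)(8D^{4n+2})^n$.

We prove the proposition by downward induction on $\sigma$. If $\sigma=n$, then $a_i(P)\le\rho_i=|E_i|$ for all $i$, and the claim follows from (O). Now let $\sigma<n$, and assume the proposition for $\sigma+1$. Fix a set $S$ of $\sigma$ agents, and put $\beta=\beta_{\sigma+1}$ and $\eta=4\beta\ge4s$. The induction hypothesis already protects the agents outside $S$.

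\begin{lemma}\label{lem:outside}
If $S$ is $\beta$-secure in $P$ and $E\in\cLD[P]$, then $a_i(P)\ge|E_i|-\eta$ for all $i\notin S$.
\end{lemma}
\begin{proof}
We may assume that $\rho=|E_i|-1-\beta$ is nonnegative. Let $P'$ arise by truncating $v_i$ at $\rho$. By Lemma~\ref{lem:compare}, $S$ stays $\beta$-secure, and $E_i\subseteq Y_{\rho+\beta}(P)\subseteq Y_{\rho+\beta}(P')$. So $i$ is $\beta$-secure in $P'$ as well. The induction hypothesis gives $a_i(P')\ge\rho-\beta$, and (T) gives $a_i(P)\ge\rho-\beta-s$.
\end{proof}

Given $E\in\cLD[P]$, call $a_i(P)-|E_i|$ the \emph{excess} of agent $i$. The excesses sum to at least $-s$ by (O), and a secure agent never has positive excess.

\begin{definition}
A \emph{$(\gamma,T,\delta)$-state} consists of a profile $P$, an allocation $E\in\cLD[P]$, and sets $K\subseteq Z\subseteq N\setminus S$ such that
\begin{itemize}
\item $S$ is $\gamma$-secure;
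\item $\rho_i-|E_i|\le T$ for all $i\in Z$;
\item each $k\in K$ has at least $\rho_k-T$ coloops;
\item some agent has excess at least $\delta$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:progress}
Let $\delta\ge\eta$, $T\ge D\delta$, and $\gamma\ge DT$. For every $(\gamma,T,D\delta)$-state, there is a $(\gamma-DT,DT,\delta)$-state with a larger value of $|Z|+|K|$.
\end{lemma}

This lemma completes the induction. Let $r=2n+1$, so that $\beta_\sigma=2D^{2r}\eta$. Suppose that $S$ is $\beta_\sigma$-secure and some agent has excess below $-\beta_\sigma$. Then another has excess at least $(\beta_\sigma-s)/n\ge D^r\eta$, so we have a $(\beta_\sigma,D^r\eta,D^r\eta)$-state with $Z=K=\emptyset$. Since $\sum_{l=1}^rD^{r+l}\eta\le\beta_\sigma$, we can apply Lemma~\ref{lem:progress} $r$ times. This contradicts $|Z|+|K|\le2n$.

\subsection{Proof of Lemma~\ref{lem:progress}}\label{sec:progress}
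We must move a large excess to an agent outside $K$. As long as it belongs to an agent of $K$, that agent cuts her valuation, and an agent of $S$ who falls short takes wildcards. The main point is that an agent who already has wildcards cannot fall short again.

\paragraph{The profiles used.}
Let $Q$ be the profile of the given state. For $k\in K$, let $w_k$ be her valuation in $Q$, and let $X_k$ be its set of coloops. Define decreasing scales
\[
\varepsilon_l=L^{2(n-l)+1}\delta\quad(0\le l\le n),\qquad
t_l=L\varepsilon_l=\varepsilon_{l-1}/L\quad(1\le l\le n).
\]
Note that $\varepsilon_0=D\delta\le T$ and $\varepsilon_l\ge L\eta$.

For a sequence $\theta=(j_1,\dots,j_l)$ of distinct agents of $S$, let $Q_\theta$ arise from $Q$ by giving each $j_b$ exactly $t_b$ wildcards on each $X_k$, $k\in K$. There are at most $n^n$ such sequences. Fix $E^\theta\in\cLD[Q_\theta]$ for each of them, using the allocation of the state for the empty sequence. If $\theta'$ extends a sequence $\theta$ of length $l$, then it adds at most $2nt_{l+1}<\varepsilon_l$ wildcards. By Lemma~\ref{lem:lip},
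\begin{equation}\label{eq:future}
\bigl||E_i^{\theta'}|-|E_i^\theta|\bigr|\le\varepsilon_l\qquad\text{for all }i.
\end{equation}
In particular, the rank in $Q$ of an agent $i\in Z$ is at most $|E_i^\theta|+2T$. By \eqref{eq:coloop}, the set $X_k^*=X_k\cap\bigcap_\theta E_k^\theta$ therefore misses at most $2n^nT$ items of $X_k$.

A \emph{$\theta$-profile} is obtained from $Q_\theta$ by replacing $w_k$, for any number of agents $k\in K$, with a cut $w_k\langle X_k',\rho_k'\rangle$ such that
\[
X_k'\subseteq X_k^*,\qquad |X_k\setminus X_k'|\le5n^nT,\qquad
\rho_k'\ge|E_k^{\theta'}|\ \text{ for $\theta'=\theta$ and all its extensions.}
\]
These cuts keep $E^\theta$ clean, so $E^\theta$ is Lorenz dominating in every $\theta$-profile by Lemma~\ref{lem:sandwich}. They lower ranks by at most $2T$. Put $\gamma_1=\gamma-3n^2T$, and note that $\gamma_1\ge10n^nT\ge\beta$. Lemmas~\ref{lem:wild}(b) and~\ref{lem:cut} give the following.
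\begin{itemize}
\item[($*$)] $S$ is $\gamma_1$-secure in every $\theta$-profile. This remains true if one agent's wildcards on one set $X_k$ are omitted.
\end{itemize}
Indeed, such a profile arises from $Q$ by at most $n^2$ additions of wildcards, followed by the cuts.

Choose $\theta$ of maximum length $l$ such that, in some $\theta$-profile $P$, some agent $k$ has excess at least $\varepsilon_l$ with respect to $E^\theta$. The empty sequence qualifies, so the choice is possible. Write $E=E^\theta$ and $\varepsilon=\varepsilon_l$.

\paragraph{If $k\notin K$, we are done.}
In $P$, every $i\in Z$ has $\rho_i-|E_i|\le2T$, and every $i\in K$ has at least $\rho_i-6n^nT$ coloops.

Suppose first that some $i\notin Z$ has excess at least $2\delta$. Then $i\notin S$. Truncate her valuation at $|E_i|+2\delta$, and add her to $Z$. Lemma~\ref{lem:sandwich} preserves $E$ and security, and by (T) her excess is still at least $2\delta-s\ge\delta$.

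Otherwise, $k\in Z\setminus K$, and every excess is at most $2T$. By (O), the negative excesses then sum to at least $-3nT$. Apply Lemma~\ref{lem:rigid} with $\Delta=3nT$ and a maximal independent subset $G$ of $A_k(P)$. Let $k$ report the resulting valuation, and add her to $K$. She has at least $\rho_k-2T-(2n+2)\Delta\ge\rho_k-DT$ coloops, and by (T) her excess is at least $\varepsilon-s\ge\delta$.

In both cases, we obtain the required state.

\paragraph{The case $k\in K$ is impossible.}
Assume that $k\in K$, and write $X=X_k$. Let $P^1$ be $P$ with the valuation of $k$ restored to $w_k$; this is also a $\theta$-profile. For each $j$ in $\theta$, let $P^{0,j}$ be $P^1$ with the wildcards of $j$ on $X$ omitted, and fix $F^j\in\cLD[P^{0,j}]$. Choose a $w_k$-independent set $G\subseteq A_k(P)$ of size $|E_k|+\varepsilon$, and define
\[
X'=X_k^*\cap G\cap\bigcap_{j\text{ in }\theta}F_k^j,\qquad
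w'=w_k\langle X',|G|\rangle,\qquad P'=(w',P_{-k}).
\]
By \eqref{eq:coloop} and Lemma~\ref{lem:lip}, each of the sets $G$ and $F_k^j$ misses at most $3T$ items of $X$. Thus $|X\setminus X'|\le2n^nT+3nT\le5n^nT$. Together with \eqref{eq:future}, this shows that $P'$ is a $\theta$-profile.

Since $G$ is $w'$-independent, (T) gives $a_k(P')\ge|E_k|+\varepsilon-s$. Lemma~\ref{lem:short} yields an agent $j$ who falls short of $|E_j|$ by at least $\varepsilon/(2n)>2\eta$. By Lemma~\ref{lem:outside}, she belongs to $S$. Hence
\begin{equation}\label{eq:victim}
a_j(P')\le\rho_j-\frac{\varepsilon}{2n}<\rho_j-2\eta,
\qquad |E_k|\ge\rho_j+\gamma_1.
\end{equation}

\begin{lemma}\label{lem:immune}
Agent $j$ does not occur in $\theta$.
\end{lemma}
\begin{proof}
Suppose that she does, and write $P^0=P^{0,j}$ and $F=F^j$. Her valuation in $P^1$ and $P'$ is $v_j=v^0[X,t]$, where $v^0$ is her valuation in $P^0$ and $t\ge L\varepsilon$. We find a report that guarantees her more than \eqref{eq:victim} allows.

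Let $\lambda$ be the largest integer with $w_k(Y_\lambda(P^1))\ge\lambda$, and let $Y=Y_\lambda(P^1)$. By \eqref{eq:level}, $\lambda\ge|E_k|-1$. By \eqref{eq:coloop} and \eqref{eq:victim}, $|Y\cap X|\ge\lambda-T\ge\rho_j$. Therefore $v_j(Y)=\min\{\rho_j,v^0(Y)+t\}$.

\smallskip\noindent\textbf{Case 1: $v_j(Y)<\rho_j$.}
We show that $j$ can make $k$ secure by giving up her wildcards.

Here $v^0(Y)=v_j(Y)-t$, so $W_\lambda(P^0)\le W_\lambda(P^1)-t$. Let $\mu=\max\{\lambda,|F_k|+1\}$. By \eqref{eq:level} and Lemma~\ref{lem:wild}(a), $W_\mu(P^0)=W_\mu(P^1)$. Hence
\[
t\le W_\lambda(P^1)-W_\lambda(P^0)\le W_\mu(P^0)-W_\lambda(P^0)\le n(\mu-\lambda).
\]
It follows that $|F_k|\ge|E_k|-2+16n\varepsilon>|G|+\beta$. Put $\nu=|G|+\beta$.

Let $\widehat P=(v^0,P'_{-j})$, which is also $(w',P^0_{-k})$. By \eqref{eq:marginal}, the bundles of $F$ other than $F_k$ attain $W_\nu(P^0_{-k})$. Since $X'\subseteq F_k$ and $|F_k|\ge|G|$, we have $w'(F_k)=|G|$. So for any minimizer $Y'$ of $h_\nu$ for $P^0_{-k}$,
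\[
W_\nu(P^0_{-k})+|G|\le W_\nu(\widehat P)\le h_\nu^{\widehat P}(Y')=W_\nu(P^0_{-k})+w'(Y').
\]
As $w'$ has rank $|G|$, equality holds throughout. Thus $k$ is $\beta$-secure in $\widehat P$, and so is $S$ by ($*$). The induction hypothesis gives $a_j(\widehat P)\ge\rho_j-\beta$. Since $v_j\ge v^0$, (T) gives $a_j(P')\ge\rho_j-\beta-s$, contradicting \eqref{eq:victim}.

\smallskip\noindent\textbf{Case 2: $v_j(Y)=\rho_j$.}
We let $j$ report a valuation under which she would envy $k$ unless she is almost fully served.

Let $P^\infty$ be $P^1$ with $v_j$ replaced by $v_j[X,m]$. For $\mu\le\lambda$, agent $j$ already values $Y_\mu(P^1)\supseteq Y$ at $\rho_j$, so this set remains a minimizer with the same value. For $\mu>\lambda$, Lemma~\ref{lem:wild}(a) applies. Hence $W_\mu(P^\infty)=W_\mu(P^1)$ for all $\mu$, and $S$ is $\gamma_1$-secure in $P^\infty$.

Partition $E_j$ into a $v^0$-independent set $I$ and a set $H\subseteq X$ with $|H|\le t$. Choose $H_0\subseteq H$ of size $\min\{|H|,\varepsilon\}$, and define
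\[
B=(E_j\setminus H_0)\cup X',\qquad u(U)=\min\{\rho_j,|U\cap B|\}\quad(U\subseteq M),\qquad \widehat P=(u,P'_{-j}).
\]
Then $\widehat P\le P^\infty$. By \eqref{eq:victim},
\begin{equation}\label{eq:large}
|X'|\ge|E_k|-T-5n^nT\ge\rho_j+\varepsilon+\eta.
\end{equation}

Modify $E$ by letting $j$ give $H_0$ to $k$ in return for equally many items of $X'\subseteq E_k$. The new bundle of $k$ is $w_k$-independent because $H_0$ consists of coloops. It has at most $|E_k|-|X'|+\varepsilon=|G|-|X'|$ items outside $X'$, so it is $w'$-independent. The modified allocation is thus clean for $\widehat P$. It has the bundle sizes of $E$, so it lies in $\cLD[P^\infty]$. By Lemma~\ref{lem:sandwich}, it lies in $\cLD[\widehat P]$, and $S$ is $\gamma_1$-secure in $\widehat P$.

Let $A=A(\widehat P)$. Lemma~\ref{lem:outside} gives
\[
|E_k|-\eta\le w'(A_k)\le|A_k\cap X'|+|G|-|X'|,
\]
that is, $|X'\setminus A_k|\le\varepsilon+\eta$. By \eqref{eq:large}, $u(A_k)=\rho_j$. Now (E) gives $u(A_j)\ge\rho_j-s$.

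Take a subset of $A_j\cap B$ of size $u(A_j)$. It has at most $\varepsilon+\eta$ items in $X'$, so after deleting at most $\eta$ items it has at most $\varepsilon$. What remains consists of a subset of $I$ and at most $|H\setminus H_0|+\varepsilon\le t$ items of $X$. It is therefore $v_j$-independent, and $v_j(A_j)\ge\rho_j-s-\eta$. By (T), $a_j(P')\ge\rho_j-2s-\eta$, again contradicting \eqref{eq:victim}.
\end{proof}

We can now append $j$ to $\theta$. Giving her the corresponding wildcards turns $P'$ into a $(\theta,j)$-profile $P''$, and it raises her valuation by at most $nt_{l+1}=\varepsilon/(16n)$. By (T) and \eqref{eq:victim},
\[
a_j(P'')\le a_j(P')+\frac{\varepsilon}{16n}+s\le\rho_j-\frac{7\varepsilon}{16n}+s.
\]
She is still secure, so by (O) some agent has excess at least
\[
\frac1n\Bigl(\frac{7\varepsilon}{16n}-2s\Bigr)\ge\frac{\varepsilon}{4n^2}\ge\varepsilon_{l+1}
\]
in $P''$. This contradicts the maximality of $\theta$. The proofs of Lemma~\ref{lem:progress} and Theorem~\ref{thm:main} are complete.\qed

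\medskip
Condition (E) was used only in Case~2. Hence Theorem~\ref{thm:main} remains true if we bound only the envy of agents who report truncated binary additive valuations.

\subsection{Converse and tightness}
For clean rules, the conclusion of Theorem~\ref{thm:main} is also sufficient for admissibility.

\begin{proposition}\label{prop:converse}
Let $d\ge1$ be an integer. Suppose that, for every $P$, a rule returns a clean allocation $A$ with $\bigl||A_i|-|E_i|\bigr|\le d$ for some $E\in\cLD[P]$ and all $i$. Then the rule is $3nd$-admissible.
\end{proposition}
\begin{proof}
For every $\lambda$, we have $\sum_i\min\{|A_i|,\lambda\}\ge W_\lambda(P)-nd$. This gives (O).

Suppose that $v_i(A_j)\ge|A_i|+2x$ for a positive integer $x$. By matroid augmentation, we can move $x$ items from $j$ to $i$ and keep the allocation clean. For $\lambda=|A_i|+x$, this raises the above sum by $x$. So $x\le nd$, and the envy is at most $2nd+1$.

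Finally, let $i$ obtain $A_i'$ by a misreport that leads to the profile $P'$. We may assume that $\lambda=v_i(A_i')-d-1$ is nonnegative. By \eqref{eq:marginal}, $W_\lambda(P')=W_\lambda(P_{-i})+\lambda$. The allocation $A(P')$ shows that $W_\lambda(P)\ge W_\lambda(P')-nd$. By \eqref{eq:marginal} again, $|E_i|\ge\lambda-nd$. So she gains at most $(n+2)d+1$.
\end{proof}

\begin{proposition}\label{prop:tight}
Let $d$ and $m\ge nd$ be multiples of $n$. There is a truthful, envy-free, and utilitarian optimal mechanism with subsidies at most $d+1$ under which, at some profile, an agent's value is $(1-1/n)d$ below her Lorenz dominating value.
\end{proposition}
\begin{proof}
Add $d$ dummy items that are coloops for everyone, run SE, and replace each dummy item by one unit of money. The three properties follow from Theorem~\ref{thm:SE}. When all agents want $M$, let SE give all dummy items to agent $1$. She receives $(m+d)/n-d$ real items instead of $m/n$.
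\end{proof}

\subsection{Without the free-disposal assumption}\label{sec:complete}
A complete rule must hand out items that nobody claims, and their recipient may profit by concealing her interest in them. This manipulation was used in \cite{HPPS,Goko} against Lorenz dominating rules. Theorem~\ref{thm:main} makes it available against every admissible rule.

\begin{theorem}\label{thm:complete}
There is an absolute constant $c>0$ for which the following hold on the matroidal domain.
\begin{itemize}
\item[(a)] Every complete $s$-admissible rule has $s\ge cm/n$. In particular, this holds for every complete, truthful, envy-free, and utilitarian optimal mechanism with subsidies in $[0,s]$, where $s\ge1$ is an integer.
\item[(b)] There is a complete $(\lceil m/n\rceil+1)$-admissible rule.
\item[(c)] For $n=2$, there is a complete, truthful, envy-free, and utilitarian optimal mechanism with subsidies in $[0,m]$.
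\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $q=\lfloor m/(3n)\rfloor$ and $C=\max\{C_2,C_3\}$. Partition the agents into groups of size two or three. Give each group its own block of $q$ items per member, and let every agent want the block of her group. At least $2nq$ items lie outside the blocks, so some agent $i$ receives a set $J$ of $2q$ of them. Let $B$ be her block.

Fix the reports of the other groups. Let her group report arbitrary matroidal valuations on $B\cup J$, and intersect their bundles with $B\cup J$. No other agent values these items, so this defines an $s$-admissible rule for at most three agents. By Theorem~\ref{thm:main}, agent $i$ receives at least $q-Cs$ items of $B$, in addition to $J$.

If she instead wants $B\cup J$, her Lorenz dominating value is $2q$, so her value is at most $2q+Cs$. By (T), $2q+Cs\ge3q-Cs-s$. Hence $m/(3n)\le q+1\le(2C+2)s$.

(b) The allocations of SE form a $1$-admissible rule. Distribute the leftover items evenly. This adds at most $\lceil m/n\rceil$ items to each bundle.

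(c) Name the agents so that the reported ranks satisfy $\rho_1\ge\rho_2$. The bundle sizes of clean allocations form a polymatroid, so some clean optimal allocation gives agent $1$ the value $\rho_1$. Give her all leftover items as well. Pay $p_1=m-\rho_2+v_2(A_2)$ and $p_2=m-\rho_1+v_1(A_1)=m$. These are VCG payments shifted by $m$, as in \cite{Goko}, so the mechanism is truthful. Agent $2$ is not envious because $v_2(A_1)\le\rho_2$. Agent $1$ is not envious because $\rho_1+p_1\ge m+|A_2|\ge v_1(A_2)+p_2$.
\end{proof}

The comparison of ranks in (c) follows the comparison of capacities by Cohen et al.~\cite{Cohen}.

\section{Binary additive valuations}\label{sec:binary}
Theorem~\ref{thm:main} applies in particular at binary additive profiles, but its proof uses other reports. This cannot be avoided.

\begin{proposition}
Let $m$ be a multiple of $4$. On the binary additive domain, there is a truthful, envy-free, and utilitarian optimal mechanism with subsidies at most $2$ under which, at some profile, an agent's value is $m/4$ below her Lorenz dominating value.
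\end{proposition}
\begin{proof}
Split $M$ into two fixed halves, run SE on each, and add the outcomes. Additivity preserves the three properties. Let agent $1$ want $M$, let agent $2$ want the first half, and let all other agents want nothing. Agent $2$ receives $m/4$ items, whereas Lorenz dominance gives her $m/2$.
\end{proof}

\section{Conclusion}
For deterministic mechanisms on the matroidal domain, truthfulness, envy-freeness, and efficiency force the Lorenz dominating values, up to an error proportional to the subsidy and independent of the number of items.

Our bound on $C_n$ is probably far from the truth, and we do not know whether a polynomial bound holds. We also do not know whether, for three or more agents, any amount of subsidy allows a complete mechanism that is exactly truthful, envy-free, and utilitarian optimal. Finally, our proof changes reports in response to realized bundles, so it does not apply to randomized mechanisms that are only truthful in expectation.

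\end{document}
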